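# EVERY LEVEL OF COMPETENCE FORCES PREDICTION:

Claude

*Autonomous unpublished manuscript*

# THE EXCHANGE RATE BETWEEN SUCCESS AND COMPRESSION

## ABSTRACT

How well must an agent predict if it attains only a small fraction $\rho$ of the optimal success probability? Recovery theorems for randomized agents require $\rho>1/2$, and Anonymous (2026) shows that identification fails at one half. We show that prediction survives at every $\rho>0$, even when $\rho$ is exponentially small in the horizon. With $m$ actions and $k$ observations, the agent's policy determines a predictor whose cumulative log-loss regret along a random walk is at most $\max\{1,\log k/\log m\}\cdot\log(1/\rho)$, up to lower-order terms. The constant is optimal. The bound does not depend on the horizon and assumes nothing about the environment. A high-probability version covers every policy that begins with a short random warm-up. Success on solvable goals alone also forces prediction, at no more than twice the rate. For fixed alphabets, forecasts with regret $O(\log(T/\rho))$ over $T$ steps can be computed from sampled actions in time polynomial in $T/\rho$.

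## 1 INTRODUCTION

> "science, d'où prévoyance; prévoyance, d'où action" [from science, foresight; from foresight, action]
> Auguste Comte, *Cours de philosophie positive* (1830, second lesson)

Good predictions help an agent reach its goals. Richens et al. (2025) proved a converse: in a finite, communicating, fully observed environment, a deterministic agent that is competent on many goals determines the transition probabilities. Cifuentes (2026) allowed randomized agents. Anonymous (2026) treated partial observation and identified the guaranteed information as the stationary law of a random walk.

For randomized agents, these theorems need more than half of the optimal success probability. The threshold is real. An agent can toss a coin and then act optimally for one of two unrelated environments, so its policy identifies neither (Anonymous, 2026, Proposition 4.4). The threshold also excludes agents of central interest. An agent that must learn its environment while acting can fall far below one half. Measured success rates of current agents appear to decay exponentially with task length (Ord, 2025).

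We therefore ask how much such an agent has left to learn. The coin-tossing agent has one bit left, since the mixture of its two hypotheses loses at most one bit to the truth over its whole lifetime. A general agent need not be a mixture of hypotheses, and its errors on different goals need not be consistent. A bound of the same kind holds nevertheless.

**Theorem A (The exchange rate, informal).** *Every agent determines a predictor with the following property. In any environment where the agent attains a fraction $\rho$ of the optimal success probability on every goal, the predictor's expected total log-loss along a random walk exceeds that of the true environment by at most*

$$\max\Big\{1,\frac{\log k}{\log m}\Big\}\cdot\log\frac1\rho\;+\;\text{lower-order terms}.$$

*No smaller leading constant is valid.*

Theorem 3.1 and Corollary 3.4 give the formal statement. The environment may have infinitely many states, change over time, and contain irreversible actions. No reset, report channel or lottery is used. Log-loss is code length, so the theorem converts competence into compression.

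The random walk is needed only briefly. After slightly more than $\log_m(1/\rho)$ random actions, the same predictor is accurate under every continuation policy, including one designed to expose its errors. Fewer random actions do not suffice (Proposition 3.5).

Two further results weaken the premise and supply an algorithm. Theorem 4.1 asks only for success probability $\rho$ on goals that can be achieved with appreciable probability, and it has a converse when actions do not affect observations. Theorem 5.1 computes forecasts online, using goals that each list only $\lceil4/\rho\rceil$ histories.

## 2 ENVIRONMENTS, GOALS, AND REGRET

The action set $\mathcal A$ has $m\ge2$ elements and the observation set $\mathcal O$ has $k\ge2$. Logarithms are binary. Put

$$\kappa=\max\{m,k\},\qquad \beta=\frac{\log\kappa}{\log m}.$$

A history of length $n$ is a word $h=a_1o_1\cdots a_no_n$. We write $x\sqsubseteq h$ when $x$ is a prefix of $h$. An *environment* is a nonnegative function on histories with

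$$f(\varnothing)=1,\qquad \sum_o f(hao)=f(h)\quad\text{for all }h,a.$$

Thus $f(h)$ is the probability of the observations in $h$ when its actions are prescribed. The set $\mathcal E$ of all environments is convex, and compact in the product topology.

**Policies.** A policy $\sigma$ assigns an action distribution to each history. Let $\sigma(h)$ be the product of its probabilities for the actions in $h$. The length-$n$ history $H_n$ then has law $\sigma(h)f(h)$. A policy has *warm-up* $t$ if its first $t$ actions are uniform whatever the past. The *random walk* has every warm-up, and $J_f^n(h)=m^{-n}f(h)$ denotes its length-$n$ law.

**Goals and competence.** A *goal* $g$ is a finite set of histories, none a proper prefix of another. It is achieved when the trajectory passes through a member. Its *horizon* is the largest length of a member. Define

$$V_f^\sigma(g)=\sum_{h\in g}\sigma(h)f(h),\qquad V_f^*(g)=\max_\sigma V_f^\sigma(g).$$

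An *agent* $\pi$ assigns a policy $\pi_g$ to each goal. For $0<\rho\le1$ and $T\le\infty$, let $\mathcal M_{\rho,T}(\pi)$ be the set of environments $f$ such that

$$V_f^{\pi_g}(g)\ge\rho\,V_f^*(g)\quad\text{for every goal of horizon at most }T.\tag{1}$$

We say that $\pi$ is *$\rho$-competent* in these environments.

A partially observed model, with a fixed initial law and a possible initial observation, defines an environment. Our goals, gated on that observation, are current/next goals in the language of Cifuentes (2026) and Anonymous (2026). Competence at loss $\delta$ in their sense gives (1) with $\rho=1-\delta$.

**Predictors.** A *predictor* is an element $q\in\mathcal E$, used to issue the forecasts $q(hao)/q(h)$. Its *regret* after $n$ steps is $\log(f(H_n)/q(H_n))$, the excess of its log-loss over that of the truth. We control

$$R_T=\sup_{n\le T}\ \log\frac{f(H_n)}{q(H_n)}.$$

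The uniform predictor is $q_{\rm unif}(h)=k^{-|h|}$.

**Trajectory trees.** A tree of depth $t$ assigns a history $X_u$ to each action word $u$ of length at most $t$, where $X_\varnothing=\varnothing$ and $X_{ua}=X_u\,a\,o$ for some observation $o$. To *sample the tree from $f$*, draw each new observation independently from its conditional law under $f$. Then $X_u=x$ with probability $f(x)$, for each history $x$ with action word $u$.

For every policy, every tree, and every prefix-free set $G$ of extensions of a history $x$,

$$\sum_{u\in\mathcal A^t}\sigma(X_u)=1,\qquad \sum_{h\in G}\sigma(h)f(h)\le\sigma(x)f(x).\tag{2}$$

The identity follows by induction on $t$. The inequality adds the probabilities of disjoint events.

## 3 THE PREDICTION CONTAINED IN COMPETENT BEHAVIOR

### 3.1 THE UPPER BOUND

**Theorem 3.1 (Competence forces prediction).** *For every agent $\pi$, every $0<\rho\le1$ and every $T\le\infty$, there is one predictor $q$ with the following property. For every $f\in\mathcal M_{\rho,T}(\pi)$, all integers $t,i\ge1$, and every policy $\sigma$ with warm-up $t$,*

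$$\mathbb P_f^\sigma\Big(R_T>t\log\kappa+3\log(2t)+2i\Big)\le\frac{15\,t\log(mk)}{\rho\,m^t}+2^{-i}.\tag{3}$$

The policy $\sigma$ may depend on both $f$ and $q$.

The proof shows that an unpredictable class of environments has a goal on which every policy does badly. We attach a candidate environment to each of the $m^t$ warm-up words. The goal asks the agent to play a word and then produce evidence that its candidate outweighs all the others together. A policy that knows the environment can play the right word. The agent must divide its probability among the words.

Fix a class $\mathcal M$ and $1\le t\le T$. An *experiment* $e=(f_e,\sigma_e,\tau_e)$ consists of an environment in $\mathcal M$, a policy with warm-up $t$, and a bounded stopping time of the history with $t\le\tau_e\le T$. A *prior* $w$ is a finitely supported distribution on experiments, and $\bar f=\sum_ew_ef_e$ is its mixture. Draw $e$ from $w$, run it until $\tau_e$, and call the resulting history $H$.

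**Lemma 3.2 (From rival hypotheses to a predictor).** *Suppose that, for every prior, there is a random variable $S\ge0$, jointly distributed with $(e,H)$, such that*

$$\mathbb P\big(f_e(H)\ge S\big)\le\alpha,\qquad \mathbb E\big[S/\bar f(H)\big]\le z.\tag{4}$$

*Then for every $K>0$ there is a predictor $q$ such that, for all $f\in\mathcal M$, all $\sigma$ with warm-up $t$, and all $c>0$,*

$$\mathbb P_f^\sigma\big(f(H_n)\ge cKq(H_n)\text{ for some }t\le n\le T\big)\le(1+1/c)(\alpha+z/K).$$

*Proof.* For an experiment $e$, define

$$\Phi(q,e)=\mathbb E\Big[\frac{f_e(H)}{f_e(H)+Kq(H)}\ \Big|\ e\Big].$$

This is a finite sum over histories with $f_e(h)>0$, so it is continuous and convex in $q$. Considering the cases $f_e(H)\ge S$ and $f_e(H)<S$ gives

$$\frac{f_e(H)}{f_e(H)+K\bar f(H)}\le\mathbf 1\{f_e(H)\ge S\}+\frac{S}{K\bar f(H)}.$$

Hence $\sum_ew_e\Phi(\bar f,e)\le\alpha+z/K$ for every prior.

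For a continuous convex–concave function on a product of compact convex sets, minimum and maximum commute (Sion, 1958). Each finite set of experiments therefore has a common $q\in\mathcal E$ with $\Phi(q,e)\le\alpha+z/K$. These constraints are closed, so by compactness one $q$ satisfies them all.

Fix $f$, $\sigma$ and a finite $n_0$ with $t\le n_0\le T$. Stop at the first $n\ge t$ with $f(H_n)\ge cKq(H_n)$, or at $n_0$ if that comes earlier. When the inequality is reached, the integrand of $\Phi$ is at least $1/(1+1/c)$. Apply Markov's inequality and let $n_0$ increase to $T$. $\square$

The agent may learn from the observations it receives while playing its word. To prevent this, the next construction prescribes those observations.

**Lemma 3.3 (Few candidates can outweigh their rivals).** *For $\mathcal M=\mathcal M_{\rho,T}(\pi)$, condition (4) holds with*

$$\alpha=\frac{5\lceil t\log(mk)\rceil}{\rho\,m^t},\qquad z=t\kappa^t.$$

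*Proof.* Fix a prior, and let $n_0\le T$ be a finite bound on its stopping times.

*The candidates.* Sample a depth-$t$ tree from $\bar f$. Given the tree, draw an experiment $e_u$ independently for each $u\in\mathcal A^t$, with probabilities $w_ef_e(X_u)/\bar f(X_u)$. Write $f_u$ and $\sigma_u$ for its environment and policy. Draw an independent uniform word $U\in\mathcal A^t$. Continue $X_U$ under the experiment $e_U$ until it stops at $H$, and set

$$S=\sum_{v\ne U}f_v(H).$$

Since $\mathbb P(e_U=e,\,X_U=x)=w_em^{-t}f_e(x)$, the pair $(e_U,H)$ has the required law.

*The rivals have small total weight.* Condition on $(U,e_U,H)$. Let $v$ share exactly its first $s<t$ actions with $U$. The pair $(e_U,H)$ depends on the tree only through $X_U$. Hence $X_v$ is still a fresh continuation of $H_s$ under $\bar f$, and the conditional probability of $e_v=e$ is

$$\frac{w_ef_e(H_s)}{\bar f(H_s)}\le\frac{w_e}{\bar f(H_s)}.$$

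The conditional mean of $f_v(H)$ is therefore at most $\bar f(H)/\bar f(H_s)$. There are at most $m^{t-s}$ such words $v$. The history $H_s$ has law $m^{-s}\bar f$, so $\mathbb E[1/\bar f(H_s)]\le k^s$. Thus

$$\mathbb E\big[S/\bar f(H)\big]\le\sum_{s=0}^{t-1}m^{t-s}k^s\le t\kappa^t.$$

*The goal.* Now fix the tree and all the candidates. Say that $u$ *claims* $h$ if

$$X_u\sqsubseteq h,\qquad |h|\le n_0,\qquad f_u(h)\ge\sum_{v\ne u}f_v(h).$$

Let $p_u$ be the conditional probability, given $U=u$, that $u$ claims $H$. For an integer $\ell\ge0$, put

$$I_\ell=\{u:2^{-\ell-1}<f_u(X_u)\le2^{-\ell}\}.$$

Let $g$ consist of the prefix-minimal histories claimed by members of $I_\ell$. For $u\in I_\ell$, playing $u$ and then following $\sigma_u$ shows that

$$V_{f_u}^*(g)\ge f_u(X_u)p_u\ge2^{-\ell-1}p_u.$$

A member of $g$ that extends $X_u$ is claimed by $u$, so it satisfies $\sum_vf_v(h)\le2f_u(h)$. By (2),

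$$\sum_{v\in I_\ell}V_{f_v}^{\pi_g}(g)\le2\sum_{u\in I_\ell}\ \sum_{h\in g,\ h\sqsupseteq X_u}\pi_g(h)f_u(h)\le2\sum_{u\in I_\ell}\pi_g(X_u)f_u(X_u)\le2^{1-\ell}.$$

The agent is $\rho$-competent in every candidate. Comparing the last two displays gives $\sum_{u\in I_\ell}p_u\le4/\rho$.

Finally, let $L=\lceil t\log(mk)\rceil$. Under every experiment, $f_e(H_t)\le2^{-L}$ has probability at most $k^t2^{-L}\le m^{-t}$. Summing over $0\le\ell<L$ and averaging over the tree and candidates gives

$$\mathbb P\big(f_U(H)\ge S\big)\le(4L/\rho+1)m^{-t}\le\alpha.\qquad\square$$

*Proof of Theorem 3.1.* For $t\le T$, let $q_{t,i}$ be the predictor supplied by the two lemmas with $K=2^{i+1}t\kappa^t$. For $t>T$, choose it arbitrarily. Set

$$q=\frac12q_{\rm unif}+\frac12\sum_{t,i\ge1}\frac{2^{-i}}{t(t+1)}\,q_{t,i}.$$

For $n<t$ we have $f(H_n)/q(H_n)\le2k^t$. For the remaining times, use Lemma 3.2 with $c=1$. Outside an event of probability $2\alpha+2^{-i}$, every $t\le n\le T$ satisfies

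$$\frac{f(H_n)}{q(H_n)}\le K\,2^{i+1}t(t+1)\le2^{2i}\kappa^t(2t)^3.$$

Since $t\log(mk)\ge2$, its ceiling is at most $\tfrac32t\log(mk)$. This gives (3). $\square$

### 3.2 THE RATE AND THE WARM-UP ARE SHARP

For finite $T$, the most that a $\rho$-competent agent can have left to learn is

$$\mathcal R(\rho,T)=\sup_\pi\ \inf_q\ \sup_{f\in\mathcal M_{\rho,T}(\pi)}\mathrm{KL}\big(J_f^T\,\|\,J_q^T\big).$$

**Corollary 3.4 (The exchange rate).** *With absolute implied constants,*

$$\mathcal R(\rho,T)=\min\Big\{T\log k,\ \beta\log\frac1\rho\Big\}\ \pm\ O\Big(\beta\log m+\beta\log\log\frac{mk}{\rho}\Big).$$

*Under the random walk, the predictor of Theorem 3.1 has $\mathbb ER_T$ at most $\beta\log(1/\rho)$ plus the same error term, also for $T=\infty$.*

If $\rho>0$ is the same at all horizons, the expected one-step KL errors have a finite sum. The forecasts therefore merge with the true ones almost surely.

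If $\rho=2^{-\lambda T}$, the worst-case error per step tends to exactly $\min\{\log k,\beta\lambda\}$. In particular, subexponential decay of competence forces vanishing error per step. Random play is $m^{-T}$-competent in every environment. For $k\ge m$, every exponential improvement on it brings the guaranteed error per step below the trivial value $\log k$.

**Proposition 3.5 (A warm-up is necessary).** *For every $t$ and $\rho$, there are an agent $\pi$ and a policy with warm-up $t$ with the following property. For every predictor there is an $f\in\mathcal M_{\rho,\infty}(\pi)$ in which, with probability at least $\min\{1,\lfloor1/\rho\rfloor m^{-t}\}$, the regret is at least $(n-t)\log k$ for all $n\ge t$.*

Thus the first term on the right of (3) is optimal up to a factor $O(t\log(mk))$. Appendix A proves both statements.

## 4 SUCCESS ON SOLVABLE GOALS

Condition (1) includes goals that even the best policy almost never achieves. We can drop those goals. Call $\pi$ *$(\rho,\gamma)$-reliable* in $f$ if

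$$V_f^*(g)\ge\gamma\quad\Longrightarrow\quad V_f^{\pi_g}(g)\ge\rho$$

for every goal of horizon at most $T$.

**Theorem 4.1 (Solvable goals suffice).** *Let $0<\rho\le1$ and $0<\gamma,\epsilon<1$, and put $t=\lceil\log_m(18/(\rho\epsilon))\rceil$. Every agent determines a predictor such that, in every environment where the agent is $(\rho,\gamma)$-reliable and under every policy with warm-up $t$,*

$$\mathbb P\Big(R_T>t\log(mk)+\log\frac{36\,t\log(mk)}{\epsilon^2}\Big)\le\gamma+\epsilon.$$

The rate is $1+\log k/\log m$, which is at most $2\beta$. The lower-bound examples for Corollary 3.4 are deterministic, so they apply here too and exclude any rate below $\beta$. We have not determined the optimal rate between these two values.

An environment is *passive* if $f(h)$ depends only on the observation word $y$ of $h$. For such environments the implication can be reversed.

**Proposition 4.2 (Compression gives reliability).** *Let $T<\infty$ and $\epsilon<\gamma$, and let $\mathcal M$ be a class of passive environments. Suppose a distribution $q$ on $\mathcal O^T$ satisfies $\mathbb P_f(f(Y)>Kq(Y))\le\epsilon$ for all $f\in\mathcal M$, where $Y$ is the observed word. Then one agent is $((\gamma-\epsilon)^2/K,\gamma)$-reliable throughout $\mathcal M$.*

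**Corollary 4.3 (An equivalence).** *For fixed alphabets and passive classes $\mathcal M_T$, the following are equivalent.*

1. *For each $\gamma\in(0,1)$, there are agents that are $(2^{-o(T)},\gamma)$-reliable throughout $\mathcal M_T$.*
2. *For each $\epsilon\in(0,1)$, there are distributions on $\mathcal O^T$ whose regret is $o(T)$ with probability at least $1-\epsilon$, uniformly over $\mathcal M_T$.*

The converse needs passivity. Consider locks that emit only zeros, except for a final one when the actions spell a secret word. They can be predicted with regret one bit, but no agent opens every lock with probability above $m^{-T}$. Appendix B gives the proofs.

## 5 COMPUTING FORECASTS FROM SAMPLED ACTIONS

The predictor in Theorem 3.1 comes from a minimax argument. We now compute forecasts directly, with a larger constant and an additional term logarithmic in $T$.

Two histories of equal length are *exclusive* if their first disagreement is in an action. A *menu* is a goal whose members have equal length and are pairwise exclusive. Planning for a menu is easy once the likelihoods are known, since it suffices to pursue the likeliest member.

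A *call* supplies a goal and a history and returns a fresh sample of the agent's next action. Calls at the empty history alone cannot suffice: a uniform first action followed by optimal play is $1/m$-competent.

**Theorem 5.1 (Polynomial-time forecasting).** *Let $T<\infty$, $0<\rho\le1$ and $0<\epsilon<1$, and put*

$$r=\lceil4/\rho\rceil,\qquad \Lambda=\Big(\frac{mT\log k}{\rho\,\epsilon}\Big)^{\beta}.$$

*There is a randomized online algorithm that, given these parameters, uses $\Lambda^{O(1)}$ time and calls, and outputs a distribution for each next observation. Suppose (1) holds in $f$ for all menus with $r$ members and horizon at most $T$. Then, along a random walk in $f$, the algorithm's regret at time $T$ is $O(\log\Lambda)$ with probability at least $1-\epsilon$. The implied constants are absolute.*

**Why the method works.** A weak agent cannot be trusted to rank two histories, and it need not reveal any given likelihood even approximately. It does provide one-sided evidence. If one member of a menu is much likelier than all the others, the agent pursues it with probability at least $\rho/2$. The least pursued of $r$ members is therefore not such a history.

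We grow a population of histories. A history at level $j$ carries the tentative bound $f(h)\le2^{-j}$. When a level is crowded, we present menus drawn from it and demote the least pursued member to the next level, where it survives with probability one half. Histories with nearly tight bounds are rare at each level, so two of them seldom share a menu. The population stays polynomial, and it contains a typical true history with probability at least that history's own probability. Counting descendants of the observed history then gives a forecast. Appendix C gives the algorithm and its proof.

## 6 RELATED WORK AND CONCLUSION

**Information in behavior.** The closest work is Anonymous (2026). We take from it the random walk as the reference experiment, and the method of studying all environments that share a competent policy. That paper and Cifuentes (2026) treat randomized agents with $\rho>1/2$ in finite communicating models. Richens et al. (2025) and Goyal & Yadav (2026) allow every fixed $\rho>0$, but require a deterministic agent and a finite communicating model. The latter obtain forecasts that merge with the truth under persistent exploration.

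Nayebi (2026) allows randomized agents and average regret. His predictive recovery uses a report bit and known lotteries, and its error vanishes as the agent approaches optimality. Lu et al. (2026) show that nonoptimal deterministic Markov agents cannot keep a constant competence ratio at all goal depths, and they respond with local certificates. Our bounds let the ratio decay instead. They give accurate prediction in place of identification, which is impossible in this generality.

**Prediction and coding.** Constructing agents from mixture predictors is classical (Solomonoff, 1978; Hutter, 2005). Lemma 3.2 adapts the minimax duality of universal coding (Davisson & Leon-Garcia, 1980). Random codebooks of sources appear in Merhav & Feder (1995). Trajectory trees are due to Kearns et al. (1999), and sorting rivals by where they leave a distinguished path follows Lyons et al. (1995). The new step is the goal in Lemma 3.3, which turns competence into a bound on the number of distinguishable candidates.

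The algorithm draws on population search (Aldous & Vazirani, 1994), random binning (Slepian & Wolf, 1973), and pruning a search tree with a selector (Selman, 1979). Sinclair & Jerrum (1989) sample from a tree given approximate weights. A weakly competent agent does not supply such weights.

Below one half, competence no longer identifies the environment. It still bounds what remains to be learned, by $\beta\log(1/\rho)$ bits to leading order.

## AI DISCLOSURE

This paper was written by an AI system. The proofs have not been independently refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Beyond elementary inequalities, the proofs use only the minimax theorem stated in Lemma 3.2 and the Chernoff–Hoeffding bounds.

## A PROOFS OF SHARPNESS

### A.1 PROOF OF COROLLARY 3.4

*Upper bound.* Put $Y=15\log(mk)/\rho\ge30$ and $t_0=\lceil\log_m(4Y\log Y)\rceil$. Then $t_0\le4\log Y$, so $Yt_0m^{-t_0}\le1$. The random walk has warm-up $t_0+i$ for every $i\ge1$. Using $t_0+i\le(1+i)t_0\le2^it_0$ in (3) gives

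$$\mathbb P\big(R_T>t_0\log\kappa+3\log(2t_0)+i(\log\kappa+5)\big)\le(i+2)2^{-i}.$$

Summing these tails yields

$$\mathbb ER_T\le t_0\log\kappa+3\log(2t_0)+O(\log\kappa).$$

Moreover $t_0\log\kappa\le\beta(\log(4Y\log Y)+\log m)$, which gives the stated bound on $\mathbb ER_T$. The KL divergence is at most $\mathbb ER_T$. The uniform predictor gives the alternative bound $T\log k$.

*Lower bound.* Consider $N$ passive deterministic environments that emit distinct words in $\mathcal O^T$. For each action word, a predictor is a distribution on $\mathcal O^T$. By Jensen's inequality, its average regret over these environments is at least $\log N$. Let $t=\lfloor\log_m(1/\rho)\rfloor$.

If $k\ge m$, take the $k^{\min\{t,T\}}$ words that equal a fixed symbol after step $t$. The agent plays uniformly for $t$ steps. It then knows the environment, and completes the goal if that is still possible. It achieves every feasible goal with probability at least $m^{-t}\ge\rho$.

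If $k<m$, take any $\min\{m^t,k^T\}$ words. The agent guesses one uniformly and plans for it, with the same guarantee.

In both cases $\log N=\min\{T\log k,\,t\log\kappa\}$, and $t\log\kappa\ge\beta(\log(1/\rho)-\log m)$. $\square$

### A.2 PROOF OF PROPOSITION 3.5

Fix an action $a_+$, an observation $0$, and a set $I$ of $\min\{m^t,\lfloor1/\rho\rfloor\}$ words in $\mathcal A^t$. Call step $n>t$ *free* if the first $t$ actions form a word in $I$ and actions $t+1,\dots,n$ all equal $a_+$. Consider all deterministic environments that emit $0$ at every step that is not free.

The agent acts as follows. Whenever it can complete the goal without another free step, it does so. If this is impossible at the start, it plays a uniform word from $I$ and then repeats $a_+$ until it becomes possible.

Suppose the goal is feasible but needs a free step. A successful action word then has the form $u\,a_+^j\,v$, where $u\in I$ and $v$ has no free step. If the agent chooses $u$, it either succeeds earlier or reaches $u\,a_+^j$ and succeeds from there. It is therefore $1/|I|$-competent, and $1/|I|\ge\rho$.

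The testing policy plays $t$ uniform actions and then repeats $a_+$. Given $q$, let the environment emit at each free step an observation with $q(ha_+o)\le q(h)/k$. With probability $|I|m^{-t}$, all steps after $t$ are free. In that event $f(H_n)=1$ and $q(H_n)\le k^{-(n-t)}$. $\square$

## B PROOFS FOR SOLVABLE GOALS

### B.1 PROOF OF THEOREM 4.1

If $t>T$, use $q_{\rm unif}$. If $\gamma+\epsilon\ge1$, there is nothing to prove. Otherwise we verify (4) for the class of environments in which $\pi$ is reliable. On this class,

$$V_f^{\pi_g}(g)\ge\rho\,\big(V_f^*(g)-\gamma\big).\tag{5}$$

Prescribing the warm-up observations would make the goal too unlikely. Instead we use so many candidates that the warm-up cannot identify the true one. Put

$$D=\lceil t\log(mk)\rceil+1,\qquad N=(mk)^tD.$$

Given a prior, draw experiments $e_1,\dots,e_N$ from it and uniform words $u_1,\dots,u_N\in\mathcal A^t$, all independently. Let $f_j$ be the environment of $e_j$. Generate $H$ by running $e_1$ with warm-up word $u_1$, and set $S=\sum_{j>1}f_j(H)$. The pair $(e_1,H)$ has the required law, and independence gives $\mathbb E[S/\bar f(H)]\le N$.

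Let $n_0\le T$ be a finite bound on the prior's stopping times. Say that $j$ claims $h$ if $t\le|h|\le n_0$, the first $t$ actions of $h$ are $u_j$, and $f_j(h)\ge\sum_{i\ne j}f_i(h)$. Let $g$ consist of the prefix-minimal claimed histories. Playing $u_1$ and then following $e_1$ gives, by symmetry,

$$\mathbb P\big(f_1(H)\ge S\big)\le\mathbb E\,\frac1N\sum_jV_{f_j}^*(g).\tag{6}$$

For a history $x$ of length $t$, let $Y(x)$ be the sum of $f_j(x)$ over those $j$ for which $u_j$ is the action word of $x$. The claiming condition and (2) give

$$\sum_jV_{f_j}^{\pi_g}(g)\le2\sum_{|x|=t}\pi_g(x)Y(x).$$

The variable $Y(x)$ is a sum of $N$ independent terms in $[0,1]$, with mean $\mu(x)=Nm^{-t}\bar f(x)$. Since $2^y\le1+y$ on $[0,1]$, we have $\mathbb E\,2^{Y(x)}\le\exp(\mu(x))\le2^{2\mu(x)}$. Put

$$\Delta=\max\Big\{0,\ \max_x\big(Y(x)-2\mu(x)\big)\Big\}.$$

Then $\mathbb E\,2^\Delta\le1+(mk)^t$, so $\mathbb E\Delta\le D$.

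Every policy satisfies $\sum_{|x|=t}\sigma(x)\bar f(x)=1$ and $\sum_{|x|=t}\sigma(x)=k^t$. These identities hold for $\pi_g$ however $g$ depends on the sample. Hence

$$\mathbb E\,\frac1N\sum_jV_{f_j}^{\pi_g}(g)\le4m^{-t}+\frac{2k^tD}{N}=6m^{-t}\le\frac{\rho\epsilon}3.$$

With (5) and (6), this proves (4) for $\alpha=\gamma+\epsilon/3$ and $z=N$.

Apply Lemma 3.2 with $K=3N/\epsilon$ and $c=3/\epsilon$. The failure probability is at most $(1+\epsilon/3)(\gamma+2\epsilon/3)\le\gamma+\epsilon$. Average the resulting predictor with $q_{\rm unif}$ to cover $n<t$. Outside the failure event, $R_T\le\log(18N/\epsilon^2)$. Finally, $D\le2t\log(mk)$. $\square$

### B.2 PROOFS OF PROPOSITION 4.2 AND COROLLARY 4.3

Fix a goal $g$ and a finitely supported prior $w$ on $\{f\in\mathcal M:V_f^*(g)\ge\gamma\}$. Let $\sigma_f$ be a deterministic optimal policy for $f$. Let $I_f(y)$ indicate that $\sigma_f$ achieves $g$ on the observation word $y$ and that $f(y)\le Kq(y)$. Put

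$$\nu(y)=\sum_fw_ff(y)I_f(y),\qquad\text{so that}\qquad\sum_y\nu(y)\ge\gamma-\epsilon.$$

Consider the policy that draws $f'$ from $w$ and follows $\sigma_{f'}$. Its average success is at least

$$\sum_y\bar f(y)\sum_{f'}w_{f'}I_{f'}(y)\ge\sum_{y:\,q(y)>0}\frac{\nu(y)^2}{Kq(y)}\ge\frac{(\gamma-\epsilon)^2}{K}.$$

The last step is Cauchy–Schwarz, using that $\nu$ vanishes wherever $q$ does.

The weight functions $h\mapsto\sigma(h)$ of policies form a compact convex set, and success is linear in them. As in Lemma 3.2, minimax and compactness give one policy that meets this bound in every environment under consideration. Choosing it for each goal proves the proposition. $\square$

For the corollary, the proposition with $\epsilon=\gamma/2$ shows that statement 2 implies statement 1. Conversely, apply Theorem 4.1 to the random walk, with both $\gamma$ and its error parameter equal to $\epsilon/3$. This gives regret $o(T)$ outside probability $2\epsilon/3$. Average that predictor over uniform action words to obtain a distribution $\tilde q$ on $\mathcal O^T$. In a passive environment the actions are independent of $Y$. Markov's inequality gives $q(H_T)\le3\tilde q(Y)/\epsilon$ outside probability $\epsilon/3$, which proves statement 2. $\square$

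## C THE FORECASTING ALGORITHM

### C.1 THE SEARCH

Define, in this order,

$$\eta=\epsilon/8,\qquad L=\lceil T\log k+\log(1/\eta)\rceil,\qquad C=(T+1)(L+1),\qquad \Gamma=C(T+2)/\eta,$$

$$d=\lceil\log_m(C\Gamma r/\eta)\rceil,\qquad j_0=\lceil d\log k+\log(1/\eta)\rceil,\qquad N=(mk)^d,$$

$$G=1+4(m^d2^{j_0}+T+1)/\rho,\qquad B=\lceil C(L+1)kNG/\eta\rceil,\qquad M=(L+1)NB.$$

Since $N\le(m^d)^{2\beta}$, all these numbers and $2^{j_0}$ are at most $\Lambda^{O(1)}$. If $d\ge T$, uniform forecasts have regret at most $d\log k=O(\log\Lambda)$. We therefore assume $d<T$.

A *trial* of a menu $g$ starts at the empty history. It repeatedly samples the agent's action and appends the unique observation that keeps the history a prefix of a member. It stops when there is no such observation or a member is completed. It completes $x\in g$ with probability $\pi_g(x)$, so these probabilities sum to at most one.

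Call the $N$ histories of length $d$ *lanes*. A *run* takes as input an action word $W=(W_{d+1},\dots,W_T)$ and bits $b=(b_1,\dots,b_L)$. It uses independent fair bits $\chi_j(x)$, indexed by levels and histories.

The run processes the cells $(j,s)$, for $0\le j\le L$ and $d\le s\le T$, in lexicographic order. There are at most $C$ cells. The *pool* $Q_{j,s}$ consists of:

- all lanes, if $(j,s)=(0,d)$;
- the $k$ extensions $xW_so$ of each history $x$ kept in cell $(j,s-1)$;
- each $x$ demoted in cell $(j-1,s)$, provided that $j\le j_0$ or $\chi_j(x)=b_j$.

A lane is *crowded* if more than $B$ remaining pool members extend it. While there are $r$ pairwise exclusive crowded lanes, choose such lanes by a fixed rule and perform a *round*:

1. Draw one remaining member from each chosen lane, uniformly and independently. These form a menu.
2. Run $\lceil16\rho^{-1}\ln B\rceil$ trials of the menu.
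3. *Demote* a member completed least often, and remove it from the remaining pool.

When no round is possible, the lanes still crowded are *jammed* and their members are discarded. All other remaining members are *kept*.

The bits $\chi_j(x)$ and the outcomes of rounds form the *seed*. A round is indexed by its cell and its remaining pool, and distinct indices use independent randomness. Each item is generated when first needed and stored for later runs. Within one run no round index repeats, so every round is fresh.

**Cost.** At most $NB$ histories are kept in a cell, and hence at most $M$ of each length. Induction on $j$ gives $|Q_{j,s}|\le(L+1)kNB$.

A largest pairwise exclusive set of crowded lanes is found by the recursion $\nu(x)=\sum_a\max_o\nu(xao)$, starting from the indicator of crowding on lanes. A run therefore takes $\Lambda^{O(1)}$ time.

**Jammed lanes.** The leaves of a trajectory tree are pairwise exclusive, so a depth-$d$ tree contains fewer than $r$ of a cell's jammed lanes. Averaging over a tree sampled from $f$ gives

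$$\sum_{\lambda\text{ jammed}}f(\lambda)\le r\quad\text{in every cell of every run}.\tag{7}$$

**Following one history.** Fix $h$ with $d\le|h|\le T$. Each occurrence of a prefix of $h$ in a pool produces at most one further occurrence, by extension or by demotion. These occurrences form a single path from cell $(0,d)$, the *staircase* of $h$. If $h$ is kept, so are all its prefixes of length at least $d$.

For a fixed seed, cell $(j,s)$ depends only on $W_{d+1},\dots,W_s$ and $b_{j_0+1},\dots,b_j$. The *guided run* for $h$ uses the actions of $h$. It sets each $b_j$ to the value that admits the prefix of $h$ demoted at level $j-1$, and it stops when the staircase ends.

Suppose this run keeps $h$ at level $j$. Then the inputs that keep $h$ are exactly those agreeing with it on $W_{d+1},\dots,W_{|h|}$ and $b_{j_0+1},\dots,b_j$. Otherwise no input keeps $h$.

Let $p(h)$ be the probability that a uniform input keeps $h$, for the fixed seed. Writing $z_+=\max\{z,0\}$,

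$$p(h)=m^{d-|h|}\,2^{-(j-j_0)_+}\ \text{ if the guided run keeps $h$ at level }j,\qquad \sum_{|h|=s}p(h)\le M.\tag{8}$$

### C.2 THE TRUE HISTORY SURVIVES

**Lemma C.1.** *Let $H=H_T$ be a random walk in $f$, independent of the seed. With probability at least $1-5\eta$, we have $p(H)\ge m^{d-T}f(H)$.*

*Proof.* Consider the guided run for $H$. A *mistake* is the demotion, at level $j$, of a prefix $x$ of $H$ with $f(x)>2^{-j-1}$. Let $E_j$ be the event that the staircase of $H$ enters level $j$ with no mistake at a lower level. These events decrease with $j$, and $E_j$ is determined by $H$ and the lower levels. Let $F_{j,s}(\lambda)$ be the sum of $f(x)$ over the members of $Q_{j,s}$ in lane $\lambda$.

*The mass in a pool.* We claim that

$$\mathbb E\big[F_{j,s}(\lambda)\mathbf 1_{E_j}\mid H\big]\le2^{-j}\Big(2^{j_0}f(\lambda)+(T+1)\mathbf 1\{\lambda=H_d\}\Big).\tag{9}$$

Fix a length-$s$ history $x$ in lane $\lambda$ whose later actions follow $W$. If $\lambda\ne H_d$, put $i_x=j_0$. Otherwise let $y$ be the longest history that is a prefix of both $x$ and $H$, and put $i_x=\max\{j_0,\lfloor\log(1/f(y))\rfloor\}$.

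For $x$ to lie in $Q_{j,s}$, its staircase must enter every level $i\le j$. Let $i>i_x$. On $E_i$, a prefix of $x$ demoted at level $i-1$ is not a prefix of $H$. This is clear when the lanes differ. When they agree, a common prefix has likelihood at least $f(y)>2^{-i}$, so demoting it would be a mistake.

The bit $\chi_i$ of the demoted prefix of $x$ is thus independent of $b_i$, of $H$, and of the lower levels. It is admitted with probability one half. Therefore

$$\mathbb P(x\in Q_{j,s},\,E_j\mid H)\le2^{i_x-j}.$$

Multiply by $f(x)$ and sum over $x$. In the lane $H_d$, use $2^{i_x}\le2^{j_0}+1/f(y)$. The values $f(x)$ sum to $f(\lambda)$. For each of the at most $T+1$ possible $y$, the corresponding values sum to at most $f(y)$. This proves (9).

*Mistakes are rare.* Call $x\in Q_{j,s}$ *plausible* if $f(x)>\rho2^{-j-2}$, and let $Z$ count the plausible members. Since $\sum_\lambda f(\lambda)=m^d$, (9) gives $\mathbb E[(Z+1)\mathbf 1_{E_j}]\le G$.

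Suppose a menu $g$ contains $x$ with $f(x)>2^{-j-1}$ and no other plausible member. Competence gives

$$\rho f(x)\le V_f^{\pi_g}(g)\le\pi_g(x)f(x)+\rho2^{-j-2},$$

so $\pi_g(x)\ge\rho/2$. To be demoted, $x$ must be completed in at most a fraction $1/r\le\rho/4$ of the trials. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. Here that bound is at most $1/B$.

Condition on $H$ and the preceding rounds. The next round draws the prefix of $H$ with probability at most $1/B$. Independently, it draws a plausible member from another lane with probability at most $Z/B$. It therefore makes a mistake with probability at most $(Z+1)/B^2$.

A cell has at most $(L+1)kNB$ rounds. The probability that the first mistake occurs in a given cell is thus at most $(L+1)kNG/B\le\eta/C$. Mistakes have total probability at most $\eta$.

*The true lane is rarely jammed.* The guided bits carry information about $H$, so (7) does not apply to its lane directly. Call a lane *light* in cell $(j,s)$ if

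$$F_{j,s}(\lambda)\le\Gamma\,2^{-(j-j_0)_+}f(\lambda).$$

Every lane is light when $j\le j_0$. The event $f(H_d)<2^{-j_0}$ has probability at most $k^d2^{-j_0}\le\eta$. Outside it, the right side of (9) for $\lambda=H_d$ is at most $(T+2)2^{j_0-j}f(H_d)$. By Markov's inequality, the further event that $E_j$ holds and $H_d$ is not light, in some cell $(j,s)$, has probability at most $C(T+2)/\Gamma=\eta$.

Now fix the seed, the word $W$ and a cell $(j,s)$. The cell depends on $(j-j_0)_+$ input bits. For each choice of these bits, (7) bounds the total $f$-mass of pool members in light jammed lanes by $\Gamma r\,2^{-(j-j_0)_+}$. The union over all choices is a fixed set of histories with mass at most $\Gamma r$.

Given the seed and $W$, the history $H_s$ has law $m^{-d}f$ on the histories that follow $W$. It belongs to that set with probability at most $\Gamma rm^{-d}\le\eta/C$. Summing over cells contributes another $\eta$.

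*Conclusion.* The event $f(H)\le2^{-L}$ has probability at most $k^T2^{-L}\le\eta$. Outside the five events just bounded, the staircase of $H$ meets no mistake and no jam. It enters level $j$ only if $f(H)\le2^{-j}$, so it never reaches level $L$. It must therefore end with $H$ kept at a level $j$ satisfying $2^{-j}\ge f(H)$. Equation (8) completes the proof. $\square$

### C.3 PROOF OF THEOREM 5.1

For a fixed seed, define

$$\mu(h)=\sum_{x\sqsupseteq h,\ |x|=T}p(x),\qquad \mu(ha)=\sum_o\mu(hao).$$

Put $\theta=\eta/(TmM)$ and $\xi=\theta/(2kT)$.

*The forecasts.* For the first $d$ steps, forecast uniformly. At a later history $h$ with pending action $a$, perform the guided run for $h$. If $p(h)=0$, forecast uniformly.

Otherwise sample independent inputs uniformly among those that keep $h$, and execute their runs with the stored seed. The number of kept length-$T$ extensions of $hao$ lies in $[0,M]$ and has mean $\mu(hao)/p(h)$. By Hoeffding's inequality, $O(M^2\xi^{-2}\log(Tk/\eta))$ runs per step estimate all these means within $\xi$, with total failure probability at most $\eta$.

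Forecast each $o$ in proportion to its estimate plus $\xi$. This uses only the past and the pending action. The total cost is $\Lambda^{O(1)}$.

*The denominators are large enough.* Write $A_{s+1}$ for the action following $H_s$. On the event of Lemma C.1, $J_f^T(H)\le p(H)$. For a fixed seed and $d\le s<T$, the probability that this event holds and $\mu(H_sA_{s+1})<\theta p(H_s)$ is therefore at most

$$\sum_{|h|=s,\ a:\ \mu(ha)<\theta p(h)}\mu(ha)\le\theta mM=\eta/T.$$

Exclude these events, and suppose that the event of Lemma C.1 holds and all estimates are accurate. Then the probability forecast for observation $s+1$ is at least

$$\frac{\mu(H_{s+1})}{\mu(H_sA_{s+1})+2k\xi\,p(H_s)}\ge\frac1{1+1/T}\cdot\frac{\mu(H_{s+1})}{\mu(H_sA_{s+1})}.$$

*The product telescopes.* Put

$$\Pi=\prod_{s=d}^{T-1}\frac{m\,\mu(H_sA_{s+1})}{\mu(H_s)},$$

reading a factor with zero denominator as one. The actions are uniform and $\sum_a\mu(ha)=\mu(h)$, so each factor has conditional mean one. Thus $\Pi\le1/\eta$ outside probability $\eta$.

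With probability at least $1-8\eta=1-\epsilon$, all the preceding bounds hold. Since $\mu(H)=p(H)$ and $\mu(H_d)\le M$, the product of the forecasts is then at least

$$\frac{k^{-d}}{\mathrm e}\cdot\frac{p(H)}{\mu(H_d)}\cdot\frac{m^{T-d}}{\Pi}\ge\frac{\eta\,k^{-d}}{\mathrm e\,M}\,f(H).$$

The regret is at most $d\log k+\log(\mathrm eM/\eta)=O(\log\Lambda)$. $\square$
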